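\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Cond}{cond}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PA}{\mathsf{P}^{-1}\mathsf{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A nested spectral multigrid preconditioner for high-contrast Darcy flow with an additive condition number bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multigrid preconditioners for Darcy flow whose nested coarse spaces come from spectral problems on non-overlapping blocks. The three-grid estimate of Ye, Fu, Chung and Huang contains the product of two reciprocal spectral gaps and a constant that measures the quality of the smoother alone. We show that the product is unavoidable for their coarse spaces. We then change the local spectral problems, keeping their size and the supports of the basis functions, and prove a bound in which the reciprocal gaps are added. It has explicit constants and holds for every permeability field and any number of levels. Polynomial acceleration gives the coarser levels geometrically decreasing weights in the sum. As a consequence, if each block has a bounded number of local maxima of the permeability, or is crossed by a bounded number of channels, the preconditioner has linear cost and a bounded condition number. The constants do not depend on the mesh size, the number of levels, the contrast, or the shapes of the channels.
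\end{abstract}

\section{Introduction}
The pressure equation accounts for much of the work in subsurface flow simulation. Channels and fractures create low-energy modes that relaxation does not remove, and coarse spaces made of local eigenvectors are a well-established remedy \cite{GE,GenEO}. For cell-centered schemes these eigenvectors can be computed on non-overlapping blocks \cite{YeTwo}. On large problems the coarse system is itself too large to factorize, so further levels are needed.

Ye, Fu, Chung and Huang \cite{Ye} obtain such levels by posing each spectral problem in the previous coarse space. For three grids and a positive definite matrix, their main result \cite[Theorem 4.3]{Ye} is
\begin{equation}\label{eq:old}
\Cond(\PA)\le\max\Big\{C_{\mathrm s}\frac{C_\star\,\lambda_{\max}(\widetilde{\mathsf M}_{\mathrm c})}{C_\lambda\, C_{\mathrm c,\lambda}},\,1\Big\}.
\end{equation}
Here $C_\lambda$ and $C_{\mathrm c,\lambda}$ are the smallest discarded eigenvalues on the two coarse levels, $\widetilde{\mathsf M}_{\mathrm c}$ is the symmetrized coarse smoother, and $C_{\mathrm s}$ is generic. The constant $C_\star$ bounds the condition number achieved by the fine smoother alone, so it depends on the mesh and, in general, on the contrast.

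The closest later result is due to Zhong, Fu and Zhong \cite{ZFZ}. They prove a contrast-independent two-grid bound $\mathcal K$, without $C_\star$, for spectral spaces and for spaces of indicator functions. With one inner cycle their three-grid bound is $\mathcal K\mathcal K_{\mathrm c}$, where $\mathcal K_{\mathrm c}$ is the two-grid constant of the coarse problem, and it decreases to $\mathcal K$ with more inner iterations. The constant $\mathcal K$ depends on the block size and on the shapes of the channels. Krzysik, Southworth and Al Daas \cite{KSA} give a two-level theory for algebraic spectral spaces on aggregates. For overlapping subdomains, the multilevel bound of \cite{BSSS} grows exponentially with the number of levels. Level-independent bounds are known for polynomially accelerated (AMLI) cycles \cite{AV,NN,Willems,NHH}. They start from a two-grid estimate between each pair of consecutive levels. Linear cost then requires that the spaces satisfying these estimates shrink fast enough, which has to be established separately.

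This paper improves \eqref{eq:old} in three ways.
\begin{enumerate}
\item We apply the Rayleigh--Ritz procedure to the \emph{inverse} of the local operator. For any number $L$ of coarse levels, Theorem~\ref{thm:main} gives
\[
\Cond(\PA)\le 80\sum_{l=1}^L\rho_l\sum_{j=1}^l\frac1{\Lambda_j}
\]
with damped block Jacobi smoothing. The number $\Lambda_j$ is the best local gap that any spaces of the prescribed dimensions, nested or not, can have on level $j$. The weights $\rho_l$ equal one for the V-cycle and decay geometrically under acceleration.
\item We bound $\Lambda_j$ from below without any assumption on the shapes of the channels. This gives a bounded condition number at linear cost when a block of $N^d$ cells is crossed by $O(N^\alpha)$ channels, $\alpha<1/2$ (Theorem~\ref{thm:linear}).
\item For the original spaces of \cite{Ye}, we prove that the worst-case condition number of the V-cycle is the product of the reciprocal thresholds, up to a constant factor per level (Theorem~\ref{thm:product}). No analysis of that construction can therefore give the sum.
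\end{enumerate}

Several tools are borrowed. Ritz values of the inverse are known as dual harmonic Ritz values \cite{Beattie}. A block Jacobi norm appears in the eigenproblems of \cite{KSA}, and the variant used here is that of the $\ell^1$ smoothers \cite{BFKY}. Measuring approximation on every level against the finest energy follows \cite{VBM}. Lemma~\ref{lem:step} is a form of the XZ identity \cite{XZ}. For even degrees, the upper estimate in Lemma~\ref{lem:poly} is the one Lottes \cite{Lottes} proves for smoothers. Our condition on the medium extends quasi-monotonicity \cite{PS} to several maxima, and we exploit it by the tree-cutting argument of support-graph theory \cite{Support}.

Section~\ref{sec:pre} fixes the discretization and notation. Section~\ref{sec:method} defines the preconditioner, and Section~\ref{sec:anal} proves the main estimate. Section~\ref{sec:appl} applies it to channelized media. Section~\ref{sec:comp} treats the original construction, and Section~\ref{sec:concl} concludes.

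\section{Preliminaries}\label{sec:pre}
\subsection{The model problem and the discretization}
Consider $-\operatorname{div}(\mathbb K\nabla p)=f$ in a box $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with a no-flow boundary condition. The permeability $\mathbb K$ is diagonal, positive, and constant on each of the $n$ cells of a Cartesian mesh $\T_0$. As in \cite{Ye}, lowest-order Raviart--Thomas elements with velocity elimination lead to a matrix $\mathsf A$ with bilinear form
\[
a(u,v)=\sum_e\kappa_e[u]_e[v]_e,\qquad u,v\in W_0:=\mathbb R^n .
\]
The sum is over interior faces and $[v]_e$ is the jump across $e$. Let $\widetilde{\mathbb K}$ be $\mathbb K$ with each diagonal entry divided by the squared mesh width in its direction. Then $\kappa_e$ is the harmonic mean, over the two cells at $e$, of the entry of $\widetilde{\mathbb K}$ normal to $e$.

The kernel of $a$ consists of the constants, and $\Cond$ denotes the ratio of the extreme nonzero eigenvalues. For a symmetric form $b$ we write $b(v)=b(v,v)=\|v\|_b^2$. Inequalities between forms refer to these quadratic values.

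\subsection{Local forms}
Let $\T_0,\T_1,\dots,\T_L$ be successively coarser nested partitions into boxes, called blocks, and let $\T_L$ have at least two blocks. The three-grid method has $L=2$. For a block $K$, let $\E^0(K)$ be the set of faces between two cells of $K$. Let $\E^\partial(K)$ be the set of faces between a cell $\tau_e\in K$ and a cell outside $K$. Define
\[
a_K(v)=\sum_{e\in\E^0(K)}\kappa_e[v]_e^2,\qquad
s_K(v)=a_K(v)+2\sum_{e\in\E^\partial(K)}\kappa_e\,v(\tau_e)^2,
\]
with matrices $\mathsf A_K$ and $\mathsf S_K$. The form $s_K$ is positive definite. Let $a_l$ and $s_l$ be the sums of these forms over $K\in\T_l$, and let $\sigma(v)=\sum_\tau\Tr\widetilde{\mathbb K}(\tau)\,v(\tau)^2$ be the weight used in \cite{Ye}. Then
\begin{equation}\label{eq:chain}
a_1\le\dots\le a_L\le a\le s_L\le\dots\le s_1\le s_0\le8\sigma .
\end{equation}
The first inequalities hold because more faces are counted, and those from $a$ to $s_0$ follow from $(x-y)^2\le2x^2+2y^2$. For the last, $s_0$ is twice the diagonal of $\mathsf A$, and a harmonic mean is at most twice each of its two arguments. The same comparisons hold within each block.

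We denote the eigenvalues of the fine-grid problem $\mathsf A_K\Phi=\lambda\mathsf S_K\Phi$ by
\[
0=\lambda_0(K)<\lambda_1(K)\le\lambda_2(K)\le\dots\le1,
\]
with $\lambda_i(K)=1$ for $i\ge|K|$, where $|K|$ is the number of cells. They serve only in the analysis. By the min--max principle, every subspace $U$ of dimension $m<|K|$ satisfies
\begin{equation}\label{eq:width}
\sup_v\,\min_{w\in U}\frac{s_K(v-w)}{a_K(v)}\ge\frac1{\lambda_m(K)},
\end{equation}
and the span of the first $m$ eigenvectors attains equality.

A Dirichlet face can be treated as a member of $\E^\partial(K)$ leading to a fictitious cell on which all functions vanish. With this convention Sections~\ref{sec:method}--\ref{sec:appl} also cover the positive definite setting of \eqref{eq:old}, where constants need not be factored out of the global spaces.

\section{Multigrid preconditioner based on dual Ritz coarse spaces}\label{sec:method}
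\subsection{The coarse spaces}
Prescribe an integer $m(K)\ge1$ for every block of $\T_1,\dots,\T_L$. Suppose that $W_{l-1}$ has been built, and let $W_{l-1}(K)$ be its restriction to $K\in\T_l$. Choose a symmetric approximate local solver $\mathsf G_K$ with
\begin{equation}\label{eq:G}
\tfrac12\, f\cdot\mathsf A_K^\dagger f\le f\cdot\mathsf G_Kf\le f\cdot\mathsf A_K^\dagger f
\qquad\text{whenever } f\cdot\mathbf 1_K=0 .
\end{equation}
One may take $\mathsf G_K=\mathsf A_K^\dagger$. Section~\ref{sec:appl} obtains a cheaper choice from the levels already built. On $U_K=\{\psi\in W_{l-1}(K):s_K(\psi,\mathbf 1_K)=0\}$, solve
\begin{equation}\label{eq:ritz}
(\mathsf S_K\zeta)\cdot\mathsf G_K(\mathsf S_K\psi)=\mu\,s_K(\psi,\zeta)\qquad\forall\zeta\in U_K .
\end{equation}
Order the eigenpairs so that $\mu_1\ge\mu_2\ge\cdots$, and set
\[
W_l(K)=\Span\{\mathbf 1_K,\psi_1,\dots,\psi_{m(K)-1}\},\qquad W_l=\bigoplus_{K\in\T_l}W_l(K).
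\]
If there are fewer eigenvectors, all are kept. Alternatively, the \emph{threshold rule} fixes $\theta_l\in(0,1]$ and keeps $\mathbf 1_K$ and the $\psi_i$ with $\mu_i>1/\theta_l$.

In both cases $W_L\subset\dots\subset W_0$. As in \cite{Ye}, each basis function is supported in one block, and each eigenproblem is posed in the previous coarse space. The additional work is one application of $\mathsf G_K$ per basis vector of $U_K$.

\subsection{The cycle}
The smoother on $W_{l-1}$ is a symmetric form $M_l$ with
\begin{equation}\label{eq:M}
s_l\le M_l\le\gamma s_l\quad\text{on }W_{l-1}.
\end{equation}
The choice $M_l=s_l$ has $\gamma=1$. The block diagonal part of $a$ with respect to $\T_l$ is $(a_l+s_l)/2$. Hence block Jacobi with damping factor $1/2$ corresponds to $M_l=a_l+s_l$ and has $\gamma=2$.

For $k\ge1$ we use the Fej\'er polynomial $\varphi_k$ and the number $c_k$ given by
\[
\varphi_k(\sin^2\xi)=1-\frac{\sin^2((k+1)\xi)}{(k+1)^2\sin^2\xi},\qquad c_k=\frac3{k(k+2)}.
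\]
The degree of $\varphi_k$ is $k$, and $\varphi_k(0)=0$. Put $q_k(x)=\varphi_k(x)/x$ and fix degrees $k_1,\dots,k_{L-1}\ge1$. Let $\mathsf A_l$ be the Galerkin matrix of the full form $a$ on $W_l$. For a functional $f$ on $W_{l-1}$ that vanishes on constants, define $\mathsf C_{l-1}f$ in three steps.
\begin{enumerate}
\item \emph{Presmoothing.} Find $y\in W_{l-1}$ with $M_l(y,\cdot)=f$.
\item \emph{Correction.} Let $f'$ be the restriction of $f-a(y,\cdot)$ to $W_l$. Set $w'=\mathsf A_L^\dagger f'$ if $l=L$, and $w'=q_{k_l}(\mathsf C_l\mathsf A_l)\mathsf C_lf'$ otherwise.
\item \emph{Postsmoothing.} Find $y'\in W_{l-1}$ with $M_l(y',\cdot)=f-a(y+w',\cdot)$, and return $y+w'+y'$.
\end{enumerate}
The preconditioner is $\mathsf P^{-1}=\mathsf C_0$. Step 2 applies $\mathsf C_l$ exactly $k_l$ times. Since $\varphi_1(x)=x$, taking all $k_l=1$ gives the V-cycle, which for $L=2$ is the iteration of \cite{Ye}. The weights in our estimates are
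\[
\rho_1=1,\qquad\rho_l=c_{k_1}\cdots c_{k_{l-1}} .
\]
They are nonincreasing, and all equal one for the V-cycle.

\section{Analysis}\label{sec:anal}
We first estimate the approximation error of the spaces, and then express the condition number in terms of it. Put
\[
\Lambda_l=\min_{K\in\T_l}\lambda_{m(K)}(K)\in(0,1].
\]
A product of gaps arises when the error on one level is bounded by the energy of the previous approximation, which can be much larger than the energy of $v$. Problem \eqref{eq:ritz} bounds it by the energy of $v$ itself.

\begin{lemma}\label{lem:approx}
For every $K\in\T_l$ and every function $v$ on $K$,
\[
\min_{w\in W_l(K)}s_K(v-w)\le\Big(\sum_{j=1}^l\frac2{\Lambda_j}\Big)a_K(v).
\]
Under the threshold rule this holds with $\theta_j$ in place of $\Lambda_j$, and $\dim W_l(K)\le\#\{i\ge0:\lambda_i(K)<\theta_l\}$.
\end{lemma}

\begin{proof}
On the space of all functions on $K$ that are $s_K$-orthogonal to $\mathbf 1_K$, the form $(\mathsf S_K\psi)\cdot\mathsf A_K^\dagger(\mathsf S_K\psi)$ has the eigenvalues $1/\lambda_1(K)\ge1/\lambda_2(K)\ge\cdots$ relative to $s_K$. By \eqref{eq:G} and the min--max principle,
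\[
\mu_i\le1/\lambda_i(K).
\]
This gives the dimension bound. It also shows that every discarded $\mu_i$ is at most $1/\Lambda_l$ when the dimensions are prescribed. Under the threshold rule every discarded $\mu_i$ is at most $1/\theta_l$, and the rest of the proof is the same.

Let $Q'$ and $Q$ be the $s_K$-orthogonal projections onto $W_{l-1}(K)$ and $W_l(K)$, and let $\psi=Q'v-Qv$. Then $\psi$ is a combination of discarded eigenvectors, $\mathsf S_K\psi$ lies in the range of $\mathsf A_K$, and $s_K(\psi)=s_K(\psi,v)$. The Cauchy--Schwarz inequality and \eqref{eq:G} give
\[
s_K(\psi)^2=(\mathsf S_K\psi\cdot v)^2
\le\big(\mathsf S_K\psi\cdot\mathsf A_K^\dagger\mathsf S_K\psi\big)\,a_K(v)
\le\frac2{\Lambda_l}\,s_K(\psi)\,a_K(v).
\]
By orthogonality,
\[
s_K(v-Qv)=s_K(v-Q'v)+s_K(\psi)\le s_K(v-Q'v)+\frac2{\Lambda_l}a_K(v).
\]
For $l=1$ we have $Q'v=v$. For $l>1$, let $K'$ run over the blocks of $\T_{l-1}$ in $K$. Since $s_K\le\sum_{K'}s_{K'}$,
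\[
s_K(v-Q'v)\le\sum_{K'}\min_{w\in W_{l-1}(K')}s_{K'}(v-w).
\]
Induction and $\sum_{K'}a_{K'}\le a_K$ finish the proof.
\end{proof}

In view of \eqref{eq:width}, nestedness costs only a constant factor whenever the $\Lambda_l$ decrease geometrically. We turn to the cycle, beginning with the polynomial.

\begin{lemma}\label{lem:poly}
For $0<x\le1$ we have $\varphi_k(x)>0$ and
\[
\max\Big\{1,\frac{c_k}x\Big\}\le\frac1{\varphi_k(x)}\le1+\frac{c_k}x .
\]
\end{lemma}

\begin{proof}
Let $p=k+1$ and $x=\sin^2\xi$ with $0<\xi\le\pi/2$. By definition $\varphi_k(x)\le1$. The Fourier expansion of the Fej\'er kernel gives
\[
0<\varphi_k(x)=\frac4{p^2}\sum_{j=1}^{p-1}(p-j)\sin^2(j\xi)\le\frac{4x}{p^2}\sum_{j=1}^{p-1}(p-j)j^2=\frac{p^2-1}3\,x=\frac x{c_k}.
\]
The remaining inequality is trivial if $\sin(p\xi)=0$. Otherwise it is equivalent to
\[
p^2\csc^2(p\xi)-\csc^2\xi\ge(p^2-1)/3 .
\]
If $\xi\ge\pi/p$, then $\sin\xi\ge2/p$, and the left side is at least $3p^2/4$. If $\xi<\pi/p$, consider $\Psi(\xi)=\csc^2\xi-\xi^{-2}=\sum_{j\ne0}(\xi-j\pi)^{-2}$. This function is even and convex on $(-\pi,\pi)$, and $\Psi(0)=1/3$. The left side equals $p^2\Psi(p\xi)-\Psi(\xi)\ge(p^2-1)\Psi(\xi)\ge(p^2-1)/3$.
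\end{proof}

The next two lemmas hold for arbitrary nested spaces that contain the constants. Let $V_l$ be $W_l$ modulo constants, with inner product $a$, and let $\Pi_l$ be the $a$-orthogonal projection onto $V_l$. For $u\in V_{l-1}$, let $T_lu$ be the class of the solution $y$ of $M_l(y,\cdot)=a(u,\cdot)$. Since $a\le M_l$, the operator $T_l$ is self-adjoint with spectrum in $(0,1]$. Let $X_l$ be the operator that $\mathsf C_l\mathsf A_l$ induces on $V_l$. Put $Y_l=\varphi_{k_l}(X_l)$ for $1\le l<L$, and $Y_L=I$. The cycle satisfies $I-X_{l-1}=(I-T_l)(I-Y_l\Pi_l)(I-T_l)$, that is,
\begin{equation}\label{eq:X}
X_{l-1}=2T_l-T_l^2+(I-T_l)Y_l\Pi_l(I-T_l).
\end{equation}
By downward induction, all $X_l$ and $Y_l$ are self-adjoint with spectrum in $(0,1]$. Define $B_l(w)=a(X_l^{-1}w,w)$ and $\widehat B_l(w)=a(Y_l^{-1}w,w)$. Then $\widehat B_L=a$, and Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:B}
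\max\{a(w),c_{k_l}B_l(w)\}\le\widehat B_l(w)\le a(w)+c_{k_l}B_l(w),\qquad1\le l<L .
\end{equation}

\begin{lemma}\label{lem:step}
Let $1\le l\le L$ and $w\in W_{l-1}$.
\begin{enumerate}
\item[(i)] For every $w'\in W_l$, \ $B_{l-1}(w)\le(\|w-w'\|_{M_l}+\|w'\|_a)^2+\widehat B_l(w')$.
\item[(ii)] For some $w'\in W_l$, \ $\widehat B_l(w')\le B_{l-1}(w)$ and $M_l(w-w')\le3B_{l-1}(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=X_{l-1}^{-1}w$, let $M_l(y,\cdot)=a(u,\cdot)$, and let $z=\Pi_l(u-y)$. Set $\delta^2=2M_l(y)-a(y)$ and $\epsilon^2=a(Y_lz,z)$. By \eqref{eq:X},
\[
B_{l-1}(w)=a(u,w)=\delta^2+\epsilon^2,\qquad\text{and}\qquad a(y)\le M_l(y)\le\delta^2 .
\]
For any $w'\in W_l$,
\[
a(u,w)=M_l(y,w-w')+a(y,w')+a(z,w')
\le\delta\big(\|w-w'\|_{M_l}+\|w'\|_a\big)+\epsilon\,\widehat B_l(w')^{1/2}.
\]
The Cauchy--Schwarz inequality in $\mathbb R^2$ gives (i).

For (ii), run the cycle with $f=a(u,\cdot)$. Its correction $w'$ represents $Y_lz$, so $a(w')\le\widehat B_l(w')=\epsilon^2$. Its output $y+w'+y'$ equals $w$ up to a constant, which we absorb into $w'$. For $\zeta\in W_{l-1}$,
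\[
M_l(w-w',\zeta)=(2M_l-a)(y,\zeta)-a(w',\zeta)\le(\sqrt2\,\delta+\epsilon)\|\zeta\|_{M_l}.
\]
Take $\zeta=w-w'$ and use $(\sqrt2\,\delta+\epsilon)^2\le3(\delta^2+\epsilon^2)$.
\end{proof}

Let $\omega_l$ be the smallest number $\omega\ge1$ such that
\[
\min_{w\in W_l}s_l(v-w)\le\omega\,a(v)\qquad\forall v\in W_0 .
\]
These constants control the condition number from both sides. They may grow with $l$, and no uniform two-grid estimate between consecutive levels is assumed.

\begin{lemma}\label{lem:cycle}
Under \eqref{eq:M},
\[
\max_{1\le l\le L}\frac{\omega_l}{6\gamma\big(\sum_{j=1}^l\rho_j^{-1/2}\big)^2}
\le\Cond(\PA)\le\frac1{\lambda_{\min}(X_0)}\le20\gamma\sum_{l=1}^L\rho_l\,\omega_l .
\]
\end{lemma}

\begin{proof}
We have $\lambda_{\max}(X_0)\le1$ and $1/\lambda_{\min}(X_0)=\max_{a(v)=1}B_0(v)$. Fix $v$ with $a(v)=1$, and put $w_0=v$ and $\omega_0=0$.

For the upper bound, let $w_l\in W_l$ minimize $s_l(v-w_l)$. By \eqref{eq:chain} and \eqref{eq:M},
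\[
\|w_{l-1}-w_l\|_{M_l}\le\sqrt\gamma\,(\sqrt{\omega_{l-1}}+\sqrt{\omega_l}),\qquad
\|w_l\|_a\le1+\sqrt{\omega_l}\le2\sqrt{\omega_l}.
\]
Lemma~\ref{lem:step}(i) and \eqref{eq:B} therefore give
\begin{align*}
B_{l-1}(w_{l-1})&\le\gamma(\sqrt{\omega_{l-1}}+3\sqrt{\omega_l})^2+4\omega_l+c_{k_l}B_l(w_l)\\
&\le\gamma(4\omega_{l-1}+16\omega_l)+c_{k_l}B_l(w_l),
\end{align*}
where the last term is absent for $l=L$. Multiply by $\rho_l$ and sum over $l$. The terms with $B_1,\dots,B_{L-1}$ cancel because $\rho_lc_{k_l}=\rho_{l+1}$. As the weights are nonincreasing, $B_0(v)\le20\gamma\sum_l\rho_l\omega_l$.

For the lower bound, choose $w_1,\dots,w_l$ successively by Lemma~\ref{lem:step}(ii). By \eqref{eq:B}, $B_{j-1}(w_{j-1})\le B_0(v)/\rho_j$. Since $s_l\le M_j$ for $j\le l$,
\[
\|v-w_l\|_{s_l}\le\sum_{j=1}^l\|w_{j-1}-w_j\|_{M_j}\le\sqrt{3B_0(v)}\,\sum_{j=1}^l\rho_j^{-1/2}.
\]
Hence $\omega_l\le3(\sum_{j\le l}\rho_j^{-1/2})^2/\lambda_{\min}(X_0)$, the right side being at least one. Finally, $X_0\ge T_1$ by \eqref{eq:X}. The indicator $v$ of a single cell satisfies $M_1(v)\le\gamma s_0(v)=2\gamma a(v)$. Thus $\lambda_{\max}(X_0)\ge\lambda_{\max}(T_1)\ge1/(2\gamma)$.
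\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let the spaces be those of Section~\ref{sec:method}, and let the smoothers satisfy \eqref{eq:M}. For every permeability field, every $L\ge1$ and all degrees $k_l$,
\begin{equation}\label{eq:main}
\Cond(\PA)\le40\gamma\sum_{l=1}^L\rho_l\sum_{j=1}^l\frac1{\Lambda_j}.
\end{equation}
In particular, the three-grid V-cycle satisfies
\[
\Cond(\PA)\le40\gamma\Big(\frac2{\Lambda_1}+\frac1{\Lambda_2}\Big).
\]
Under the threshold rule the same bounds hold with $\theta_j$ in place of $\Lambda_j$, and $\dim W_l(K)$ is at most the number of fine-grid eigenvalues $\lambda_i(K)$ below $\theta_l$.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:approx} over $K\in\T_l$ and use $a_l\le a$. This gives $\omega_l\le\sum_{j\le l}2/\Lambda_j$. Now apply Lemma~\ref{lem:cycle}.
\end{proof}

If $\theta_{l+1}\le\theta_l/2$ for all $l$, the V-cycle bound is at most $160\gamma/\theta_L$. The whole hierarchy then has, up to an absolute constant, the bound of a two-grid method with threshold $\theta_L$.

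\section{Application to channelized media}\label{sec:appl}
The dependence of the gaps on the block size and on the number of eigenvectors was left open in \cite{Ye}. We estimate it here for the gaps $\Lambda_l$. From now on the hierarchy is \emph{uniform}: for an integer $r\ge2$, the blocks of $\T_l$ have $N_l=r^l$ cells in each direction.

\subsection{A lower bound for the local eigenvalues}
Let $\eta\ge1$. A set $Z$ of cells of $K$ is an \emph{$\eta$-anchor set} if, for every $e\in\E^\partial(K)$, the cell $\tau_e$ is joined to $Z$ by a path of adjacent cells in $K$ that crosses only faces of weight at least $\kappa_e/\eta$. Nothing is required of the length or the shape of the paths. There are two basic examples for a scalar field $\widetilde{\mathbb K}=\kappa\mathsf I$.
\begin{enumerate}
\item[(a)] Let $\kappa$ be arbitrary. A local maximum of $\kappa|_K$ is a connected component of a level set that has no neighbor in $K$ with a larger value. One cell from each local maximum gives a $2$-anchor set. Indeed, $\tau_e$ is joined to one of these cells by a path along which $\kappa$ does not decrease, and $\kappa_e\le2\kappa(\tau_e)$.
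\item[(b)] Let $\kappa\in[1,\eta_0]$ in the background and $\kappa\in[\chi,\eta_0\chi]$ in the channels, with any contrast $\chi\ge1$. Take one cell from each connected component of the channels in $K$ that continues across $\partial K$ or meets a Dirichlet face. If there is none, take any one cell. This is a $2\eta_0$-anchor set. If $e$ touches the background, then $\kappa_e\le2\eta_0$ and any path will do. Otherwise we use a path inside the component of $\tau_e$.
\end{enumerate}

\begin{lemma}\label{lem:anchor}
If a block $K$ of $N^d$ cells has an $\eta$-anchor set $Z$, then for every integer $j\ge1$,
\[
\frac1{\lambda_{|Z|+j-1}(K)}\le1+\frac{16d\,\eta\,N^{2d-1}}{j^2}.
\]
\end{lemma}

\begin{proof}
We grow a forest whose roots are the cells of $Z$. Take the faces $e\in\E^\partial(K)$ in order of decreasing $\kappa_e$. For each, follow a simple admissible path from $\tau_e$ until it first meets the current forest, and add this segment. All faces used up to that moment have weight at least $\kappa_e/\eta$. This therefore holds along the path from $\tau_e$ to its root in the final forest.

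Give each cell $\tau$ the load $N^{-d}+\#\{e\in\E^\partial(K):\tau_e=\tau\}/(2dN^{d-1})$. The total load is at most $2$. Visit the non-root cells of the forest, children before parents. If the remaining subtree at the current cell has load greater than $2/j$, mark that cell and delete the subtree. At most $j-1$ cells are marked. Let $Z'$ consist of $Z$ and the marked cells.

Removing $Z'$ from the original forest leaves trees $F$ of load at most $2/j$, each attached at its top to a cell of $Z'$. Such a tree has at most $2N^d/j$ cells, and contains $\tau_e$ for at most $4dN^{d-1}/j$ faces $e$. Let $a_F(v)$ be the energy on the faces between the cells of $F$ and their parents. These sets of faces are disjoint for different $F$. If $v$ vanishes on $Z'$ and $\tau_e\in F$, the Cauchy--Schwarz inequality along the path to $Z'$ gives
\[
\kappa_e\,v(\tau_e)^2\le\eta\,|F|\,a_F(v).
\]
Summing over $e$ and $F$, we obtain $s_K(v)\le(1+16d\eta N^{2d-1}/j^2)\,a_K(v)$. This holds on a subspace of codimension at most $|Z|+j-1$, so the min--max principle applies.
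\end{proof}

\subsection{Linear complexity}
A degree $k$ multiplies the coarse work by $k$ and reduces the weights by a factor of order $k^2$. The number of blocks decreases like $N_l^{-d}$. Hence any growth of $1/\Lambda_l$ with an exponent below $2d$ can be absorbed, and Lemma~\ref{lem:anchor} provides the exponent $2d-1$.

\begin{theorem}\label{thm:linear}
Let $\T_L$ have at most $r^d$ blocks, and let $M_l=s_l$ or $M_l=a_l+s_l$. Let $m\ge1$ and $0\le\alpha<1/2$. Suppose that, for $1\le l\le L$, every $K\in\T_l$ has an $\eta$-anchor set of at most $mN_l^\alpha$ cells. Take $m(K)=\lfloor mN_l^\alpha\rfloor+\lceil N_l^\alpha\rceil-1$. There are degrees $k_l$ and a constant $C$, depending only on $d$, $r$ and $\alpha$, such that
\[
\Cond(\PA)\le C\eta,
\]
and one application of $\mathsf P^{-1}$ takes at most $Cm^2n$ operations. The setup can be carried out in $C\sqrt\eta\,m^3n\sum_{l=1}^LN_l^{2\alpha}$ operations, which is $O(\sqrt\eta\,m^3n\log n)$ for $\alpha=0$.
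\end{theorem}

As usual, a dense eigenproblem is counted at cubic cost.

\begin{proof}
Put $\beta=2d-1-2\alpha>0$. Lemma~\ref{lem:anchor} with $j=\lceil N_l^\alpha\rceil$ gives $1/\Lambda_l\le17d\eta N_l^\beta$. Also $m(K)\le2mN_l^\alpha$. Since $\alpha<1/2$, we have $\beta/2<d-2\alpha$. We can thus fix an integer $t\ge1$ with
\[
k:=\lceil2r^{t\beta/2}\rceil<r^{t(d-2\alpha)}.
\]
Let $k_l=k$ if $t$ divides $l$, and $k_l=1$ otherwise.

\emph{Condition number.} We have $c_k\le3/k^2\le\frac34r^{-t\beta}$. With $i=\lfloor(l-1)/t\rfloor$, it follows that
\[
\rho_lN_l^\beta\le c_k^{\,i}\,r^{t\beta(i+1)}\le r^{t\beta}(3/4)^i .
\]
The inner sum in \eqref{eq:main} is $O(\eta N_l^\beta)$. Hence the right side of \eqref{eq:main} is at most $C_1\eta$, with $C_1=C_1(d,r,\alpha)$.

\emph{Application.} The matrix $\mathsf A_l$, the factorized smoother on $W_l$ and the transfer to $W_{l+1}$ each consist of $O(nN_l^{-d})$ dense blocks of order $O(mN_l^\alpha)$. They are applied $O(k^{l/t})$ times. The same count covers the coarsest solve. The total work is therefore
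\[
O\Big(m^2n\sum_{l=0}^L\big(k^{1/t}r^{2\alpha-d}\big)^l\Big)=O(m^2n).
\]

\emph{Setup.} For $K\in\T_1$ take $\mathsf G_K=\mathsf A_K^\dagger$, a matrix of order $r^d$. For $K\in\T_l$ with $l\ge2$, apply the cycle to the form $a_K$. Use the restrictions to $K$ of $W_0,\dots,W_{l-1}$ and of $M_1,\dots,M_{l-1}$, with an exact solve on $W_{l-1}(K)$. The Galerkin matrices are assembled from the stored contributions of the sub-blocks and their interfaces.

On $K$ we have $a_K\le s_{l-1}\le\dots\le s_1$, and Lemma~\ref{lem:approx} holds on every sub-block. The proof of the upper bound in Lemma~\ref{lem:cycle} uses nothing else. It shows that the local preconditioned operator has its nonzero spectrum in $[1/(C_1\eta),1]$. By Lemma~\ref{lem:poly}, the polynomial $\varphi_{k'}$ with $k'=\lceil\sqrt{3C_1\eta}\,\rceil$ maps this interval into $[1/2,1]$. The local cycle accelerated by $\varphi_{k'}$, with its output normalized to mean zero, therefore satisfies \eqref{eq:G}.

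One application of this $\mathsf G_K$ costs $O(\sqrt\eta\,m^2|K|)$, and $O(mN_l^\alpha)$ applications are needed. The inner products, the eigenproblem, the factorizations and the new basis cost $O(m^2N_l^{2\alpha}|K|)$, since $\dim W_{l-1}(K)\le|K|$. Summing over blocks and levels gives the claim.
\end{proof}

For example, let $\kappa$ be any scalar field with at most $m$ local maxima in each block. With at most $m$ basis functions per block, the condition number is then bounded by a constant that depends only on $d$ and $r$.

The exponent $2d$ is the limit for these cycles. A cost of $O(n)$ forces $k_1\cdots k_{j-1}=O(N_{j-1}^d)$, because $\dim W_{j-1}\ge nN_{j-1}^{-d}$. Since $c_k\ge k^{-2}$, this gives $\rho_j^{-1/2}=O(N_{j-1}^d)$. By the lower bound in Lemma~\ref{lem:cycle}, a bounded condition number then requires $\omega_l=O(N_l^{2d})$.

\section{Comparison with the original construction}\label{sec:comp}
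In \cite{Ye}, the space $W_l(K)$ is spanned by the lowest eigenvectors, starting with the constant, of the Galerkin problem
\begin{equation}\label{eq:gal}
a_K(\psi,\zeta)=\lambda\,\sigma(\psi,\zeta)\qquad\forall\zeta\in W_{l-1}(K),\qquad\psi\in W_{l-1}(K).
\end{equation}
Let $g_l$ be the smallest eigenvalue discarded on level $l$, so that $g_1=C_\lambda$ and $g_2=C_{\mathrm c,\lambda}$. By \eqref{eq:chain}, $g_l\le8$. We set $g_l=8$ if nothing is discarded.

\begin{theorem}\label{thm:product}
Let the spaces be built from \eqref{eq:gal}, and let $\mathsf P$ be the V-cycle with smoothers satisfying \eqref{eq:M}.
\begin{enumerate}
\item[(i)] Put $\Gamma_l=\prod_{j\le l}(32/g_j)$. For every permeability field, $\Cond(\PA)\le27\gamma\,\Gamma_L$. Moreover, $1/\Lambda_l\le\Gamma_l$ for the dimensions $m(K)=\dim W_l(K)$.
\item[(ii)] Let $r\ge3$, $C_0=2d^2r^{d+1}$ and $0<\theta_l\le1/(C_0N_L^d)$. There is a scalar field for which keeping exactly the eigenvalues below $\theta_l$ on each level $l$, so that $g_l\ge\theta_l$, gives
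\[
\Cond(\PA)\ge\frac1{12\gamma L^2}\prod_{l=1}^L\frac1{C_0\theta_l}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $K\in\T_l$ and a function $v$ on $K$. For $j\le l$, let $v_j$ be the $\sigma$-orthogonal projection of $v$ onto the restriction of $W_j$ to $K$. The difference $z_j=v_{j-1}-v_j$ is the component of $v_{j-1}$ along the discarded eigenvectors, so $\sigma(z_j)\le a_K(v_{j-1})/g_j$. By \eqref{eq:chain},
\[
a_K(v_j)\le2a_K(v_{j-1})+16\sigma(z_j)\le(32/g_j)\,a_K(v_{j-1}).
\]
Thus $\sigma(z_j)\le\Gamma_ja_K(v)/32$. The $z_j$ are $\sigma$-orthogonal and $\Gamma_j\ge4\Gamma_{j-1}$. Hence
\[
s_K(v-v_l)\le8\sum_{j\le l}\sigma(z_j)\le\Gamma_l\,a_K(v).
\]
This gives $\omega_l\le\Gamma_l$ and, by \eqref{eq:width}, $1/\Lambda_l\le\Gamma_l$. Lemma~\ref{lem:cycle} and $\sum_l\Gamma_l\le\frac43\Gamma_L$ finish the proof of (i).

(ii) Let $\Omega$ be a row of four blocks of $\T_L$. Number the layers of cells along the row by $i=1-2N_L,\dots,2N_L$. Put $\varepsilon_0=1$ and $\varepsilon_l=R_l\varepsilon_{l-1}$, where $R_l=1/(C_0\theta_l)\ge N_L^d$. The field depends only on $i$ and satisfies $\kappa(i)=\kappa(1-i)$. For $i\ge1$ it is
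\[
\kappa(i)=\begin{cases}
\varepsilon_L,&i=1\text{ or }i\ge N_L,\\
\varepsilon_l,&i\ge2\text{ and }N_l\le i<N_{l+1},\quad0\le l<L.
\end{cases}
\]

We show by induction that only the constant is kept in every block. By symmetry it suffices to consider $K\in\T_l$ in the half $i\ge1$. Put $N=N_{l-1}$. By the induction hypothesis, a function $w\in W_{l-1}(K)$ is constant on each of the $r^d$ sub-blocks $Q\in\T_{l-1}$ of $K$. Call $\sigma(\mathbf 1_Q)$ the mass of $Q$. Call the sum of $\kappa_e$ over an interface between two sub-blocks the weight of that interface. A slab is the set of sub-blocks with the same range of $i$.

We claim that there is a sub-block $Q_0$ to which every $Q$ is joined through at most $dr$ interfaces, each of weight at least $\sigma(\mathbf 1_Q)/(2dR_l)$. There are two cases.
\begin{itemize}
\item Suppose that $K$ does not contain the layer $i=1$. Then $\kappa$ is nondecreasing in $i$ on $K$. Take $Q_0$ in the last slab. From $Q$, move to that slab and then within it. Each interface crossed has weight at least $\max_Q\kappa$, while $\sigma(\mathbf 1_Q)\le dN^d\max_Q\kappa$ and $N^d\le R_l$.
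\item Suppose that $K$ contains the layer $i=1$. Take $Q_0$ in the first slab. From $Q$, move to that slab and then within it. Interfaces between slabs have weight at least $N^{d-1}\varepsilon_{l-1}$. Interfaces within the first slab have weight at least $N^{d-2}\varepsilon_L\ge N^{d-1}\varepsilon_{l-1}$. A sub-block in the first slab has mass at most $dN^d\varepsilon_L\le dR_lN^{d-2}\varepsilon_L$. Any other sub-block has mass at most $dN^{d-1}(\varepsilon_l+N\varepsilon_{l-1})\le2dR_lN^{d-1}\varepsilon_{l-1}$.
\end{itemize}
This proves the claim. The Cauchy--Schwarz inequality along these chains gives
\[
\sigma\big(w-w|_{Q_0}\mathbf 1_K\big)\le r^d\cdot dr\cdot2dR_l\;a_K(w)=a_K(w)/\theta_l .
\]
So the second eigenvalue of \eqref{eq:gal} is at least $\theta_l$, which completes the induction.

Let $v$ equal one on the layers $i=0,1$ and zero elsewhere. Since $r\ge3$, we have $\kappa(2)=1$, and so $a(v)\le4N_L^{d-1}$. On each of the two central blocks $K\in\T_L$, all faces at both ends have weight $\varepsilon_L$. For every constant $c$,
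\[
s_K(v-c)\ge2N_L^{d-1}\varepsilon_L\big((1-c)^2+c^2\big)\ge N_L^{d-1}\varepsilon_L .
\]
Hence $\omega_L\ge\varepsilon_L/2$. The lower bound of Lemma~\ref{lem:cycle} with all $\rho_j=1$ gives the result.
\end{proof}

By part (i), at equal local dimensions the V-cycle bound \eqref{eq:main} never exceeds an absolute multiple of the product bound. By part (ii), with a common threshold $\theta\to0$ and $L$ fixed, the worst-case condition number of the original construction is of exact order $\theta^{-L}$. For the construction of Section~\ref{sec:method} it is $O(\theta^{-1})$.

\section{Conclusion}\label{sec:concl}
The product of spectral gaps in the three-grid estimate of \cite{Ye} is inherent in the nested Galerkin eigenproblems. Dual Ritz problems replace it by a sum, for all permeability fields and any number of levels, at the price of local approximate solves in the setup. With polynomial acceleration they give a bounded condition number at linear cost for channels of arbitrary shape and contrast. The complexity result limits the number of channels crossing a block, and so does not cover media in which block boundaries cut a dense population of separate inclusions. The degrees in its proof are chosen for the worst geometry and are large. We have not carried out numerical experiments, and the practical balance between setup and solve time remains to be measured.

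\end{document}
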